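# Model Averaging Prediction under Structural Change: Unbounded Gains over Selection in Possibly Integrated Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing comparisons of model averaging (MA) with model selection (MS) find that averaging nested least squares models can at best halve the risk of the best single model. This paper shows that the ceiling disappears in out-of-sample prediction under structural change. The data follow an AR(∞) process of unknown integration order, whose intercept is a random walk with steps of relative size $\lambda/n$. The candidates are the usual nested autoregressions with polynomial time trends. For $n^\delta\le\lambda\le n^{1/2-\delta}$, we find three different orders of excess mean squared prediction error (MSPE). (i) The Mallows, Shibata and Akaike averaging criteria, and AIC, have excess MSPE of order at least $\lambda^2/n$, which is the order obtained by ignoring the change. (ii) The best single candidate has order $\lambda^{4/3}/n$. (iii) An explicit data-driven convex average attains $(1+o(1))\sigma^2\lambda/n$. The last is the risk of the Kalman predictor that knows every parameter, so under Gaussian errors no forecast is asymptotically better. The gain arises because the misspecification errors of nested models, although strongly correlated in sample, are almost uncorrelated at the forecast date.

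**Keywords:** Model Averaging, Model Selection, Structural Change, Time Trend, Unit Roots, Kalman Filter

**JEL classification:** C22, C52, C53

## 1 Introduction

Whether to combine forecasts or to choose among them is a question that goes back to Bates and Granger (1969). Each approach now has its own optimality theory. For selection, Ing and Wei (2005) and Ing et al. (2012) proved that AIC is asymptotically efficient in stationary and integrated AR(∞) processes. For averaging, Hansen (2007) introduced the Mallows criterion, and Peng et al. (2025) established its optimality over large nested collections. Building on Ing et al. (2010), Lin (2023) derived the MSPE of averaging predictors for integrated AR(∞) processes and studied the Mallows, Shibata and Akaike averaging criteria (MMA, SMA and AMA); see also Lin and Liu (2025).

Direct comparisons of the two approaches give a modest verdict for nested models. Peng and Yang (2022) and Xu and Zhang (2022) showed that the best average improves on the best model by a constant fraction when coefficients decay slowly, and negligibly when they decay fast. Lin (2023, Theorem 2) obtained the same dichotomy for integrated autoregressions. G. Cui and Yang (2026) characterized the gain for arbitrary signals. B. Cui and Yang (2026, Proposition 2) showed that nested averaging removes at most one half of the in-sample risk, and turned to non-nested collections to improve its order.

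All of these nested results rest on one identity: the cross product of the misspecification errors of two models equals the squared error of the larger model. In sample, this is a property of projections. Out of sample, it requires that the omitted part of the process look the same at the forecast date as at a typical sample date. Structural change and time trends, which Lin (2023) leaves open, violate that requirement. It is then unclear how much averaging can gain, and whether the usual criteria can find the gain.

We answer both questions for an integrated AR(∞) process whose intercept follows a random walk. This is a standard description of structural change; with one unit root, it is the model of drifting trend growth in Stock and Watson (1998). The candidates are least squares autoregressions in levels with polynomial trends of increasing degree. If the steps of the intercept have size $\lambda/n$ relative to the innovations, the results are as follows.

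| Predictor | Excess MSPE |
|---|---|
| MMA, SMA, AMA or AIC | at least $c\lambda^2/n$ |
| Best single candidate | $\Theta(\lambda^{4/3}/n)$ |
| Proposed data-driven average | $(1+o(1))\sigma^2\lambda/n$ |
| Kalman predictor, all parameters known | $(1+o(1))\sigma^2\lambda/n$ |

Several ingredients have a history. Fejér (1909) discovered that averaging partial sums improves the behavior of Legendre series at an endpoint; see Szegő (1975, Chapter IX). Legendre expansions of Brownian motion are studied by Foster et al. (2020) and Habermann (2021), and the link with order statistics used in Lemma 1 is familiar from L-moments (Hosking, 1990). Muth (1960) proved the optimality of exponential smoothing for a random walk observed with noise. Pesaran and Timmermann (2007), Pesaran et al. (2013) and Giraitis et al. (2013) handle structural change by reweighting observations, and Sun et al. (2021) let the averaging weights vary over time. Here every candidate uses the full sample with equal weights, so the whole improvement is due to averaging.

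The paper makes four contributions.

1. With known dynamics, we give an exact MSPE formula. Its goodness-of-fit term is tridiagonal in the weights, in contrast with the "max" form of the earlier literature.

2. In the same setting, we show that the Kalman predictor with a diffuse start is a convex average of the nested trend regressions, at every sample size.

3. With estimated dynamics and unknown integration order, we show that averaging beats the best single model by a factor of order $\lambda^{1/3}$, and we construct feasible weights that attain the Kalman bound with its exact constant. These statements concern the actual same-realization MSPE, including the effect of estimating the weights.

4. We prove that MMA, SMA, AMA and AIC miss this bound by a factor of order at least $\lambda$.

Section 2 sets out the model. Section 3 gives the MSPE and compares MA with MS. Section 4 treats data-driven weights, and Section 5 concludes. All proofs are in the Appendix.

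## 2 Model framework and assumptions

Let $y_1,\dots,y_n$ be generated by

$$A(L)(1-L)^d y_t=u_t,\qquad u_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\frac{\lambda}{n}\,\eta_t, \tag{2.1}$$

with $y_t=\mu_t=0$ for $t\le0$. Here $L$ is the lag operator, $d\ge0$ is a fixed unknown integer, $\lambda=\lambda_n>0$ is unknown, and $\epsilon_t$ and $\eta_t$ have variance $\sigma^2$. The fixed function $A(z)=\sum_{j\ge0}a_jz^j$, with $a_0=1$, satisfies

$$A(z)\ne0\ \text{ for } |z|\le1,\qquad \sum_j j|a_j|<\infty. \tag{2.2}$$

Then $B(z)=1/A(z)=\sum_j b_jz^j$ also satisfies $\sum_j j|b_j|<\infty$. Setting $\lambda=0$ gives the model of Lin (2023).

Fix a lag order $k=k_n$. For $1\le m\le M=M_n$, candidate $m$ is the least squares regression of $y_t$ on

$$y_{t-1},\dots,y_{t-k},\quad 1,t,\dots,t^{m-1},\qquad t=1,\dots,n,$$

where presample values are zero. Write $\hat y_{n+1}(m)$ for its forecast, $\hat u_m$ for its residual vector, and $\mathrm{RSS}_m=\|\hat u_m\|^2$. For $\mathbf w$ in the simplex $\mathcal H_M=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$, the averaging predictor is $\hat y_{n+1}(\mathbf w)=\sum_mw_m\hat y_{n+1}(m)$. A predictor $\hat y$ is judged by its excess MSPE,

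$$\mathcal E(\hat y)=\mathrm E(y_{n+1}-\hat y)^2-\sigma^2 .$$

**Assumption 1.** $\{\epsilon_t\}$ and $\{\eta_t\}$ are independent i.i.d. sequences whose laws do not depend on $n$. Both have mean zero, finite moments of all orders and bounded densities.

**Assumption 2.** For some $\delta>0$ and all large $n$, $n^\delta\le\lambda\le n^{1/2-\delta}$ and $\lambda\le M\le\sqrt n$.

**Assumption 3.** $k\to\infty$, $k\le n^{\delta/3}$ for large $n$, and $\sqrt n\sum_{j>k-d}|a_j|=O(1)$.

Assumption 1 supplies moment bounds for the inverse information matrix. Under Assumption 2, the total movement of the intercept, which has order $\sigma\lambda/\sqrt n$, vanishes but is detectable. The choice $M=\lfloor\sqrt n\rfloor$ is always allowed. Assumption 3 makes structural change, rather than lag truncation, the main source of error. It holds for every ARIMA model with $k=\lceil\log^2n\rceil$, and for sufficiently fast algebraic decay with a suitable $k$.

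The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $m$. We write $x_n=\Theta(y_n)$ if $cy_n\le x_n\le Cy_n$ for large $n$, and $x_n\sim y_n$ if $x_n/y_n\to1$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

## 3 Expression of the MSPE and the MA–MS comparison

Suppose first that $A$ and $d$ are known. Then $u_t$ is observed, and candidate $m$ reduces to extrapolating the least squares polynomial with $m$ terms fitted to $u_1,\dots,u_n$. Let $L_n(\mathbf w)$ be the excess MSPE of the resulting average, and $L_n(m)$ that of candidate $m$. Define

$$\pi_j=\frac{2j+1}{n}\prod_{i=1}^j\frac{n+i}{n-i},\qquad V_m=\sum_{j=0}^{m-1}\pi_j,\qquad h_j=\frac{n+1}{2j+1}\prod_{i=1}^j\frac{n+1+i}{n+1-i}. \tag{3.1}$$

For indices of smaller order than $\sqrt n$, we have $V_m\sim m^2/n$ and $h_j\sim n/(2j+1)$.

**Theorem 1.** Assume only that $\epsilon_1,\dots,\epsilon_{n+1},\eta_1,\dots,\eta_{n+1}$ are orthogonal with second moment $\sigma^2$. For $M\le n$ and $\mathbf w\in\mathcal H_M$, with $w_0=w_{M+1}=0$,

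$$L_n(\mathbf w)=\sigma^2\sum_{1\le i,j\le M}w_iw_jV_{\min(i,j)}+\frac{\sigma^2\lambda^2}{4n^2}\sum_{j=0}^M(w_j+w_{j+1})^2h_j. \tag{3.2}$$

The complexity term has the same "min" form as in Lin (2023, Theorem 1). The goodness-of-fit term is different: the misspecification errors of candidates $i$ and $j$ are exactly uncorrelated when $|i-j|\ge2$. Spreading the weight over about $m$ candidates of order about $m$ therefore divides that term by about $m$, without changing the order of the complexity term.

For the next results, define $\theta>0$ by $2\sinh(\theta/2)=\lambda/n$.

**Theorem 2.** Assume the condition of Theorem 1, and let $M=n$.

(i) For every $n$ and $\lambda$, the best predictor of $u_{n+1}$ of the form $\sum_{t\le n}c_tu_t$ with $\sum_tc_t=1$ is a convex average of the candidates, and

$$\min_{\mathbf w\in\mathcal H_n}L_n(\mathbf w)=\sigma^2\Big\{\frac{\sinh((n+1)\theta)}{\sinh(n\theta)}-1\Big\}.$$

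(ii) If $\lambda\to\infty$ and $\lambda=o(n^{3/4})$, then

$$\min_{\mathbf w}L_n(\mathbf w)\sim\frac{\sigma^2\lambda}{n},\qquad \min_mL_n(m)\sim\frac34\,\frac{\sigma^2\lambda^{4/3}}{n}.$$

(iii) Suppose instead that $(1-L)^r\mu_t=\lambda n^{-r}\eta_t$ for a fixed integer $r\ge1$, with $\lambda\to\infty$ and $\lambda\le\sqrt n$. Then

$$\min_{\mathbf w}L_n(\mathbf w)=O(\lambda^{1/r}/n),\qquad \min_mL_n(m)=\Theta(\lambda^{4/(2r+1)}/n).$$

The predictor in (i) is the Kalman predictor with a diffuse initial level. Part (iii) shows that the gain stays unbounded for smooth stochastic trends. Because only orthogonality is required, (ii) also covers a single break of fixed size at an independent, uniformly distributed date. In that case $\lambda=\Theta(\sqrt n)$, and averaging improves the rate from $n^{-1/3}$ to $n^{-1/2}$.

We now return to the candidates of Section 2, in which the dynamics are estimated and $d$ is unknown. The difficulty is that the lagged levels contain partial sums of $\mu_t$. They absorb part of the omitted trend, with random coefficients that differ across candidates, and this could destroy the cancellation in (3.2). It does not do so for weights that vary smoothly with $m$. For $1\le\ell\le M$, define $\mathbf w(\ell)\in\mathcal H_M$ by

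$$w_m(\ell)=e^{-(m-1)^2/\ell}-e^{-m^2/\ell}\quad(m<M),\qquad w_M(\ell)=e^{-(M-1)^2/\ell}. \tag{3.3}$$

**Theorem 3.** Assume Assumptions 1–3 and (2.2).

(i) Uniformly in $1\le m\le M$,

$$\mathcal E(\hat y_{n+1}(m))=\Theta\Big(\frac{m^2}{n}+\frac{\lambda^2}{nm}\Big).$$

Hence $\min_m\mathcal E(\hat y_{n+1}(m))=\Theta(\lambda^{4/3}/n)$.

(ii) $\mathcal E(\hat y_{n+1}(\mathbf w(\lambda)))\sim\sigma^2\lambda/n$.

(iii) Every predictor $\hat y$ that is linear in $y_1,\dots,y_n$, with coefficients that may depend on $(A,d,\sigma,\lambda)$, satisfies

$$\mathcal E(\hat y)\ge\mathcal E_n^*:=\sigma^2\Big\{\frac{\cosh((n+\frac32)\theta)}{\cosh((n+\frac12)\theta)}-1\Big\}\sim\frac{\sigma^2\lambda}{n}.$$

The Kalman predictor attains $\mathcal E_n^*$. If $\epsilon_t$ and $\eta_t$ are Gaussian, the bound holds for every predictor.

The weights $\mathbf w(\lambda)$ concentrate on orders $m=\Theta(\lambda^{1/2})$, well below the best single order $\Theta(\lambda^{2/3})$. By (i), each of these candidates has risk of order $\lambda^{3/2}/n$. The efficient average is thus built from models that are individually worse than the best one by an unbounded factor.

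## 4 The MA criteria

Let $\hat\sigma_w^2=n^{-1}\|\sum_mw_m\hat u_m\|^2$ and $\mathrm{df}(\mathbf w)=\sum_mw_m(k+m)$. For the present candidates, the three criteria studied by Lin (2023) are

$$
\begin{aligned}
\text{MMA:}\quad& n\hat\sigma_w^2+2\,\mathrm{df}(\mathbf w)\,\mathrm{RSS}_M/n,\\
\text{SMA:}\quad& \{n+2\,\mathrm{df}(\mathbf w)\}\,\hat\sigma_w^2,\\
\text{AMA:}\quad& \log\hat\sigma_w^2+2\,\mathrm{df}(\mathbf w)/n .
\end{aligned}\tag{4.1}
$$

AIC is AMA restricted to the vertices of $\mathcal H_M$.

**Assumption 4.** The density of $\epsilon_t$ has finite Fisher information for location.

**Theorem 4.** Assume Assumptions 1–4 and (2.2). Let $\hat{\mathbf w}$ minimize any criterion in (4.1) over $\mathcal H_M$, or let it be the vertex chosen by AIC. Then, for large $n$,

$$\mathcal E(\hat y_{n+1}(\hat{\mathbf w}))\ge c\lambda^2/n .$$

By Theorem 3(i), $\lambda^2/n$ is the order achieved by candidate $m=1$, which treats the intercept as constant. The criteria fail because they charge the same price for every trend term, whereas the $m$th term adds about $2\sigma^2m/n$ to the forecast variance.

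Efficient weights require only an estimate of $\lambda$. Regress the residual vector $\hat u_1$ on polynomial trends with $k$ and with $2k$ terms, and let $T_n$ be the resulting drop in the sum of squared residuals. Put

$$\hat\lambda=4\sqrt{nkT_n/\mathrm{RSS}_1},\quad\text{truncated to the interval }[1,M]. \tag{4.2}$$

**Theorem 5.** Assume Assumptions 1–3 and (2.2). Then

$$\mathcal E\big(\hat y_{n+1}(\mathbf w(\hat\lambda))\big)\big/\mathcal E_n^*\longrightarrow1 .$$

The procedure uses no unit root test, no differencing and no numerical optimization. Combining Theorems 3–5 gives the main comparison.

**Corollary 1.** Under the conditions of Theorem 4,

$$\frac{\min_m\mathcal E(\hat y_{n+1}(m))}{\mathcal E(\hat y_{n+1}(\mathbf w(\hat\lambda)))}=\Theta(\lambda^{1/3}),\qquad \frac{\mathcal E(\hat y_{n+1}(\hat{\mathbf w}))}{\mathcal E(\hat y_{n+1}(\mathbf w(\hat\lambda)))}\ge c\lambda .$$

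**Remark 1.** The MS benchmark is the best nonrandom order, as in Peng and Yang (2022) and Lin (2023). We claim no lower bound for arbitrary data-dependent orders, since such a rule could compute the average first and then report the nearest candidate. The size of the gain also depends on the candidate family. The results concern polynomial trends and make no claim about other bases or rolling windows.

## 5 Conclusion

The factor-two ceiling on nested model averaging does not survive structural change. In an integrated autoregression with a drifting intercept, a convex average of ordinary trend regressions has a smaller order of excess MSPE than each of its components. With estimated weights, it matches the Kalman predictor that knows the model, while the standard in-sample criteria fall short even of the best single model. We have not treated changes in the autoregressive coefficients, or slowly decaying coefficients for which lag truncation matters as much as the drift. Both remain open.

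## Appendix A: Mathematical Proof

By scaling, take $\sigma=1$. For $v\in\mathbb R^{n+1}$, let $e_m'v$ be $v_{n+1}$ minus its extrapolation from the least squares polynomial with $m$ terms fitted to $v_1,\dots,v_n$. Series are vectors in $\mathbb R^N$, where $N=n+1$ in expressions involving $e_m$ and $N=n$ for in-sample quantities.

Regard $L$ as the $N\times N$ lag matrix, and let $S=(I-L)^{-1}$ be the partial sum matrix. All power series in $L$ commute. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials on $\{1,\dots,N\}$ with positive leading coefficients. Put $\bar S=(m/n)S$ and $(t)_l=t(t+1)\cdots(t+l-1)$.

**Lemma 1.** Let $\chi_j=p_j/p_j(N+1)$. For $1\le r\le N$,

$$\sum_{t=1}^N\frac{\binom{t-1}{r-1}}{\binom Nr}\chi_j(t)=\prod_{i=1}^j\frac{r-i}{r+i},\qquad \|\chi_j\|^2=\frac N{2j+1}\prod_{i=1}^j\frac{N-i}{N+i}. \tag{A.1}$$

Moreover, with $\alpha_{-1}=0$,

$$S'p_j=\alpha_{j-1}p_{j-1}+\frac{1+N1(j=0)}2\,p_j-\alpha_jp_{j+1},\qquad \alpha_j=\frac12\sqrt{\frac{N^2-(j+1)^2}{(2j+1)(2j+3)}}. \tag{A.2}$$

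*Proof.* Let $P_j$ be the Legendre polynomial on $[0,1]$ with $P_j(1)=1$. Its leading coefficient is $\binom{2j}j$, and Rodrigues' formula gives

$$\int_0^1rx^{r-1}P_j(x)\,dx=\prod_{i=1}^j\frac{r-i}{r+i}.$$

Replace each power $x^l$ in $P_j$ by $(t)_l/(N+1)_l$. The result is a polynomial $\tilde\chi_j(t)$ of degree $j$ with $\tilde\chi_j(N+1)=1$. For $1\le t\le N$ it equals $\mathrm EP_j(U_{(t)})$, where $U_{(t)}$ is the $t$th smallest of $N$ independent uniform variables.

The maximum of the first $r$ of these variables has density $rx^{r-1}$. Its rank is independent of the order statistics and equals $t$ with probability $\binom{t-1}{r-1}/\binom Nr$. This proves the first identity for $\tilde\chi_j$. The right side vanishes for $r\le j$, so $\tilde\chi_j$ is orthogonal to all lower degrees and equals $\chi_j$.

Next, $\chi_j(t)$ equals $\frac{(2j)!}{j!(N+1)_j}\binom{t-1}j$ plus lower-degree terms. The first identity with $r=j+1$ then gives the norm.

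Finally, $Sp_j$ is a polynomial of degree $j+1$, and $S+S'=I+\mathbf 1\mathbf 1'$ is diagonal in the basis $(p_j)$. Hence $S$ is tridiagonal in this basis, with the stated diagonal and an antisymmetric off-diagonal part. Comparing leading coefficients gives $p_{j+1}'Sp_j=\alpha_j$. □

Two consequences of (A.2) are used repeatedly. First, for fixed $i$,

$$\|S'^iv\|\le C\{n/(m+1)\}^i\|v\|\qquad\text{if } v\in\operatorname{span}\{p_j:j\ge m\}. \tag{A.3}$$

Second, let $1\le m\le\sqrt n$, $m\le j<2m$ and $v=p_j+bp_{j-1}$ with $|b|\le2$. The vector $\bar S'^iv$ is bounded and has no component beyond $p_{j+i}$, while its component on $p_{j+i}$ is bounded away from zero. The components on $p_j,\dots,p_{j+s}$ therefore form a triangular matrix with bounded inverse. So, for fixed $s$ and large $n$,

$$\Big\|\sum_{i=0}^sc_i\bar S'^iv\Big\|\ge c\,\|\mathbf c\|\qquad\text{for all }\mathbf c=(c_0,\dots,c_s). \tag{A.4}$$

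**Lemma 2.** With $N=n+1$, let $Q_j=p_j/p_j(n+1)$. Then $\|Q_j\|^2=h_j$ and

$$S'e_m=\tfrac12(Q_{m-1}+Q_m),\qquad 1\le m\le n. \tag{A.5}$$

For $l\ge1$, the coefficient of $Q_l$ in $S'\sum_jc_jQ_j$ is

$$\frac12\Big(\frac{n+2+l}{2l+3}\,c_{l+1}+c_l-\frac{n+1-l}{2l-1}\,c_{l-1}\Big). \tag{A.6}$$

If $m\le M\le\sqrt n$ and $f_m=\sum_{l=m}^Me_l$, then

$$\|e_m\|\le C,\quad \|S'^ie_m\|\le C(n/m)^{i-1/2}\ \ (i\ge1),\quad \|S'^if_m\|\le C(n/m)^{i-1/2}\ \ (i\ge2). \tag{A.7}$$

*Proof.* Taking $r=N$ in (A.1) gives $\chi_j(N)$, and hence $\|Q_j\|^2$. By (A.1) with $N=n$, candidate $m$ has observation weights $K_m=\sum_{j<m}\pi_j\chi_j$, and $e_m=(-K_m',1)'$.

Thus $(S'e_m)_s=\sum_{t<s}K_m(t)$ is a polynomial of degree $m$, equal to $0$ at $s=1$ and to $1$ at $s=n+1$. It is orthogonal to degrees at most $m-2$, because $e_m$ annihilates degrees at most $m-1$. Since $Q_j(1)=(-1)^j$ by symmetry, (A.5) follows. Formula (A.6) is (A.2) in the basis $Q_j=\sqrt{h_j}\,p_j$.

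For $j\le\sqrt n+1$, the products in (3.1) lie in $[1,C]$. So $\|e_m\|^2=1+V_m\le C$, and the second bound follows from (A.5) and (A.3).

For the third bound, $S'f_m$ is the mean of two sums $\sum_{l=a}^bQ_l$ with $m-1\le a\le b\le M$. Apply $S'$ to one of them. By (A.6), the coefficient of $Q_l$ is $O(n/l^2)$ for $a<l<b$. At most four other coefficients are nonzero, and they are $O(n/m)$. As $h_l\le Cn/(l+1)$, the norm is $O((n/m)^{3/2})$. Larger $i$ follow from (A.3). □

**Proof of Theorem 1.** Put $F_m^0=e_m'u-\epsilon_{n+1}$ and $\varphi_j=\sum_{m>j}w_m$. Since $\mu=(\lambda/n)S\eta$, (A.5) gives

$$\sum_mw_mF_m^0=-\sum_{j<M}\varphi_j\pi_j\,\chi_j'\epsilon+\frac\lambda{2n}\sum_{j=0}^M(w_j+w_{j+1})\,Q_j'\eta, \tag{A.8}$$

where the first sum involves only $\epsilon_1,\dots,\epsilon_n$. All terms are orthogonal to each other and to $\epsilon_{n+1}$. Now use $\|\chi_j\|^2=1/\pi_j$ and $\sum_j\varphi_j^2\pi_j=\sum_{i,j}w_iw_jV_{\min(i,j)}$. □

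**Proof of Theorem 2.** (i) For a predictor $\sum_tc_tu_t$, put $H_t=1-\sum_{s>t}c_s$, so that $H_n=1$. Its excess MSPE is

$$\sum_{t=1}^n(H_t-H_{t-1})^2+\frac{\lambda^2}{n^2}\sum_{t=0}^nH_t^2. \tag{A.9}$$

The constraint is $H_0=0$, and the first-order conditions are $H_{t+1}+H_{t-1}=2\cosh(\theta)H_t$. Hence $H_t=\sinh(t\theta)/\sinh(n\theta)$. Summation by parts shows that the minimum is $H_{n+1}-1$, with $H_{n+1}$ given by the same formula.

It remains to show that this predictor is a convex average. For $0\le t\le n$,

$$\sinh(t\theta)=\sum_{r=1}^n\binom tr\frac{(e^\theta-1)^r-(e^{-\theta}-1)^r}2,$$

and all coefficients are nonnegative. So $H$ is a convex combination of the sequences $\binom tr/\binom nr$, and $(c_t)$ is a convex combination of the sequences $\binom{t-1}{r-1}/\binom nr$.

By (A.1), the last sequence equals $\sum_j\varphi_j\pi_j\chi_j$ with $\varphi_j=\prod_{i\le j}(r-i)/(r+i)$. These numbers decrease from $\varphi_0=1$ and vanish for $j\ge r$. The sequence is therefore the convex combination $\sum_{m=1}^r(\varphi_{m-1}-\varphi_m)K_m$.

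(ii) The first claim follows from (i), since $\theta\sim\lambda/n\to0$ and $n\theta\to\infty$. By (3.1) and (3.2),

$$nL_n(m)\ge m^2+\frac{\lambda^2}{4m}\ge\frac34\lambda^{4/3}.$$

Both inequalities are asymptotic equalities when $m\sim\lambda^{2/3}/2=o(\sqrt n)$.

(iii) Now $L_n(m)=V_m+\lambda^2n^{-2r}\|S'^re_m\|^2$. By (A.4), (A.5) and (A.7), this is $\Theta((m^2+\lambda^2m^{1-2r})/n)$ for $m\le\sqrt n$. It is at least $1$ for larger $m$. Minimizing gives the MS rate.

For MA, take $m=\lceil\lambda^{1/(2r)}\rceil$ and $w_l\propto\psi(l/m)$, where $\psi\ge0$ is a nonzero smooth function supported in $[1,2]$. Say that a sequence has *size* $s$ if it is supported in $[m-C,2m+C]$ and its $i$th differences are $O(sm^{-i})$ for every $i\ge0$.

By (A.5), the coefficients of $S'\sum_lw_le_l$ in the basis $(Q_l)$ have size $1/m$. With $g_l=c_l/(2l+1)$, expression (A.6) equals

$$\tfrac{n+1}2(g_{l+1}-g_{l-1})+\tfrac12\{(l+1)g_{l+1}+c_l+lg_{l-1}\}.$$

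Each further application of $S'$ thus multiplies the size by $n/m^2$. Consequently $\|S'^r\sum_lw_le_l\|^2\le C(n/m^2)^{2r-1}$, and $nL_n(\mathbf w)\le C(m^2+\lambda^2m^{2-4r})\le C\lambda^{1/r}$. □

From here on, Assumptions 1–3 hold. Write $\zeta=\mathcal O(b)$ if, for every $q\ge1$, $(\mathrm E\|\zeta\|^q)^{1/q}\le C_qb$ for large $n$, uniformly in all other indices. Such bounds can be added and multiplied. Put $\nu_m=m+\lambda^2/m$. Since $\delta\le1/4$, we have $2\lambda\le\nu_m\le2n^{1-2\delta}$ for $m\le M$.

Let $\xi=(\epsilon',\eta')'$, so that $u=U\xi$ with $U=[I,(\lambda/n)S]$. We use two published facts.

- By Whittle (1960, Theorem 2), for nonrandom $v$, $\Lambda_1$ and $\Lambda_2$,
$$v'\xi=\mathcal O(\|v\|),\qquad (\Lambda_1\xi)'(\Lambda_2\xi)=\operatorname{tr}(\Lambda_1\Lambda_2')+\mathcal O(\|\Lambda_1\|_{HS}\|\Lambda_2\|). \tag{A.10}$$
- By Rudelson and Vershynin (2015, Theorem 1.1), if a vector has independent coordinates with densities bounded by $b$, its orthogonal projection on any $r$-dimensional subspace has density at most $(Cb)^r$.

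Define

$$z=B(L)u,\quad x_i=LS^iz,\quad X=[x_1,\dots,x_d],\quad Z=[Lz,\dots,L^{k-d}z],\quad W=[X,Z].$$

The matrix $W$ is an invertible linear transformation of $Y=[Ly,\dots,L^ky]$. The inverse transformation consists of at most $d$ summations, so its entries are $O(k^d)$. Since $y=z+\sum_ix_i$, the vector $y$ is a linear combination of the columns of $W$ plus $u+\rho$, where $\rho=-\sum_{j>k-d}a_jL^jz$. As $u_t=\mathcal O(1)$, Assumption 3 gives $\|\rho\|=\mathcal O(1)$.

Let $R_m$ and $\Pi_m$ be the projections of $\mathbb R^n$ onto the spans of $\{p_j:j\ge m\}$ and $\{p_j:m\le j<2m\}$, respectively. Put

$$\hat\vartheta_m=(\hat\gamma_m',\hat\beta_m')'=(W'R_mW)^{-1}W'R_m(u+\rho),$$

where $\hat\gamma_m\in\mathbb R^d$. Partialling out the trend gives $\hat u_m=R_m(u+\rho-W\hat\vartheta_m)$ and

$$F_m:=y_{n+1}-\epsilon_{n+1}-\hat y_{n+1}(m)=F_m^0+e_m'(\rho-X\hat\gamma_m-Z\hat\beta_m). \tag{A.11}$$

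For weights that may depend on $y_1,\dots,y_n$, independence of $\epsilon_{n+1}$ gives $\mathcal E(\hat y_{n+1}(\mathbf w))=\mathrm E(\sum_mw_mF_m)^2$.

Normalize $\bar x_i=(m/n)^ix_i$, $\bar X=[\bar x_1,\dots,\bar x_d]$ and $\bar\gamma_{m,i}=(n/m)^i\hat\gamma_{m,i}$. Write $LB(L)=B(1)I+(I-L)B^*$, where $B^*$ has summable coefficients. Then

$$\bar x_i=B(1)\bar S^iu+(m/n)\bar S^{i-1}B^*u. \tag{A.12}$$

**Lemma 3.** Let $\Gamma_{ab}=\sum_sb_{s-a}b_{s-b}$. For $1\le i,l\le d$, $1\le a,b\le k-d$ and $m\le M$:

(i) $\bar x_i'R_m\bar x_l$ and $\bar x_i'R_mu$ have means $O(\nu_m)$, and differ from their means by $\mathcal O(\nu_m/\sqrt m)$;

(ii) $\bar x_i'R_mL^az=\mathcal O(\nu_m\log n)$;

(iii) $(L^az)'R_mL^bz=n\Gamma_{ab}+\mathcal O(\sqrt n+\nu_m)$ and $(L^az)'R_mu=\mathcal O(\sqrt n+\nu_m)$.

*Proof.* By (A.3), $\|R_mS^i\|\le C(n/m)^i$. For $i\ge1$ we also have

$$\|R_mS^i\|_{HS}^2=\sum_{j\ge m}\|S'^ip_j\|^2\le Cm(n/m)^{2i}.$$

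Hence, for any power series $\Psi$ in $L$ with $\|\Psi\|\le C$,

$$\|R_m\bar S^i\Psi U\|\le C\sqrt{\nu_m/m}\ \ (i\ge0),\qquad \|R_m\bar S^i\Psi U\|_{HS}\le C\sqrt{\nu_m}\ \ (i\ge1). \tag{A.13}$$

With $\Pi_m$ in place of $R_m$, the second bound also holds for $i=0$, because $\Pi_m$ has rank $m$.

By (A.10) and (A.13), the fluctuations in (i) and (ii) are $\mathcal O(\nu_m/\sqrt m)$. The Cauchy–Schwarz inequality bounds the first mean in (i) by $C\nu_m$, and it bounds the contribution of $\eta$ to the other means in the same way.

The contribution of $\epsilon$ to those means has the form $\operatorname{tr}(R_m\bar S^i\Lambda)$ with $\|\Lambda\|\le C$. Its absolute value is at most $C\sum_{j\ge m}\|\bar S'^ip_j\|$, which is $O(m)$ for $i\ge2$ and $O(m\log n)$ for $i=1$. In (i) the logarithm is absent, because (A.12) and (A.2) give

$$\operatorname{tr}\{R_m\bar SLB(L)\}=(m/n)\{B(1)(n-m)/2+\operatorname{tr}(R_mB^*)\}=O(m).$$

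For (iii), split $u=\epsilon+\mu$. The terms quadratic in $\mu$ are $\mathcal O(\nu_m)$, and the mixed terms are $\mathcal O(\sqrt{\nu_m})$. The terms quadratic in $\epsilon$ fluctuate by $\mathcal O(\sqrt n)$. Replacing $R_m$ by $I$ changes their means by $O(m)$. The means then become $\sum_s(n-s)_+b_{s-a}b_{s-b}=n\Gamma_{ab}+O(k)$ and $0$, respectively. □

**Lemma 4.** Let

$$\kappa_m=\min_{\|\mathbf c\|=1}\nu_m^{-1/2}\Big\|\Pi_m\sum_{i=0}^dc_i\bar S^iu\Big\|.$$

There is $t_0>0$ with the following property. For every $q$ there is an integer $m_q$ such that

$$\Pr(\kappa_m\le t)\le C_q(t/\sqrt m)^q\qquad\text{for } 0<t\le t_0,\ \ m_q\le m\le M.$$

*Proof.* Let $\psi_{\mathbf c}=\nu_m^{-1/2}\Pi_m\sum_ic_i\bar S^iu$ with $\|\mathbf c\|=1$. For $m\le j<2m$, we have $p_j'\psi_{\mathbf c}=g_j'\xi$, where

$$g_j=\nu_m^{-1/2}\Big(\sum_ic_i\bar S'^ip_j,\ \ \frac\lambda m\sum_ic_i\bar S'^{\,i+1}p_j\Big).$$

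By (A.4), $\|g_j\|^2\ge c/m$. By (A.2), vectors $g_j$ with indices spaced $2d+3$ apart are orthogonal, and we can choose $r\ge m/(2d+3)$ of them. If $\|\psi_{\mathbf c}\|\le2t$, the projection of $\xi$ on their span has norm at most $Ct\sqrt r$. By the density bound, this has probability at most $(Ct)^r$.

The squared Hilbert–Schmidt norm of the map $\mathbf c\mapsto\psi_{\mathbf c}$ is at most $C+\mathcal O(m^{-1/2})$, by (A.10) and (A.13). If $t_0$ is small, the norm therefore exceeds $1/t$ with probability at most $C_q(t/\sqrt m)^q$.

When the norm is at most $1/t$, the event $\kappa_m\le t$ forces $\|\psi_{\mathbf c}\|\le2t$ at some point of a $t^2$-net of the sphere. This has probability at most $(3/t^2)^{d+1}(Ct)^r$. That bound is at most $C_qt^q2^{-r}$ once $Ct_0\le1/2$ and $r\ge2d+2+q$. □

Since $B(1)\ne0$, (A.12) and (A.13) show that, simultaneously for all $\mathbf c$,

$$\Big\|\Pi_m\Big(c_0u+\sum_{i=1}^dc_i\bar x_i\Big)\Big\|\ge\sqrt{\nu_m}\,\|\mathbf c\|\,\{c\kappa_m-\mathcal O(n^{-1/2})\}. \tag{A.14}$$

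**Lemma 5.** Let $D_m$ be diagonal, with entries $\sqrt{\nu_m}(n/m)^i$ for the columns $x_i$ and $\sqrt n$ for the columns of $Z$. Put $G_m=D_m^{-1}W'R_mWD_m^{-1}$. Then

$$\|G_m^{-1}\|=\mathcal O(1),\qquad \Pr(\|G_m^{-1}\|>C)\le Cm^{-2}.$$

*Proof.* We begin with a crude bound. Fix a unit vector $v\in\mathbb R^k$, and consider the $r=\lfloor(n-1)/k\rfloor$ entries $(Yv)_{sk+1}$, $1\le s\le r$. Given $\eta$ and the earlier innovations, entry $s$ is an affine function of $\epsilon_{(s-1)k+1},\dots,\epsilon_{sk}$. Its coefficient vector has norm at least $c$, because $A(L)(I-L)^d$ has bounded norm. Its conditional density is thus at most $C$, and the joint density of the $r$ entries is at most $C^r$.

Suppose that $\|Y\|\le1/t$ and $\|R_mYv\|\le2t$, where $t<1$. Then these entries form a vector of norm at most $1/t$ that lies within $2t$ of a fixed $m$-dimensional subspace. The set of such vectors has volume at most $(2/t)^m(4t)^{r-m}$. Taking a $t^2$-net over $v$, the smallest singular value satisfies

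$$\Pr\{s_{\min}(R_mY)\le t\}\le\Pr(\|Y\|>1/t)+C^rt^{\,r-2m-2k}.$$

For large $n$ we have $r\ge4(m+k)$, and $\|Y\|=\mathcal O(n^{d+1})$. Hence $1/s_{\min}(R_mY)=\mathcal O(n^{d+1})$, and so $\|G_m^{-1}\|=\mathcal O(n^C)$.

Next, Lemma 3 gives

$$\|G_m-\operatorname{diag}(\nu_m^{-1}\bar X'R_m\bar X,\ \Gamma)\|=\mathcal O\Big(\sqrt{k\nu_m/n}\,\log n+\frac{k(\sqrt n+\nu_m)}n\Big)=\mathcal O(n^{-\delta/2}).$$

The eigenvalues of $\Gamma$ are at least $\min_{|z|=1}|B(z)|^2>0$.

Fix $q$, take $s>2q$, and put $m'=\max(m,m_s)$. Let $\Omega$ be the event that $\kappa_{m'}\ge n^{-\delta/8}$, and that both the last difference and the remainder in (A.14) at $m'$ are at most $n^{-\delta/3}$. Then $\Pr(\Omega^c)=O(n^{-s\delta/8})$.

Since $R_m\succeq\Pi_{m'}$ and $m'/m\le m_s$, (A.14) gives $\|G_m^{-1}\|\le C_s(1+\kappa_{m'}^{-2})$ on $\Omega$. This has a bounded $q$th moment by Lemma 4. For large $s$, the crude bound and the Cauchy–Schwarz inequality make the contribution of $\Omega^c$ negligible.

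For the second claim, use the same argument with $s=4$ on the event $\kappa_m>t_0$. Bounded values of $m$ are covered by enlarging $C$. □

**Lemma 6.** Uniformly in $m\le M$:

(i) $\bar\gamma_m=\mathcal O(1)$ and $\sqrt k\,\hat\beta_m=\mathcal O(kn^{-1/2}+k\nu_mn^{-1}\log n)$. The latter is $\mathcal O(n^{-\delta})$. Moreover,

$$\bar X'R_m\bar X\,\bar\gamma_m=\bar X'R_mu+\mathcal O(\nu_mn^{-\delta/2}). \tag{A.15}$$

(ii) $(n/m)^i(\hat\gamma_{m+1,i}-\hat\gamma_{m,i})=\mathcal O(1/m)$ for $m<M$.

(iii) $\Pr\{\|R_m(u+\rho)\|^2-\mathrm{RSS}_m>C\nu_m\}\le Cm^{-2}$, and $\mathrm{RSS}_1/n=1+\mathcal O(n^{-\delta})$.

(iv) For $m\le J\le M$,

$$\Pi_J\hat u_m=\Pi_J(u-X\hat\gamma_m)+\mathcal O(\sqrt{\nu_J}\,n^{-\delta/2}),\qquad \|\Pi_J\hat u_m\|\ge\sqrt{\nu_J}\{c\kappa_J-\mathcal O(n^{-\delta/2})\}.$$

*Proof.* Put $g=D_m^{-1}W'R_m(u+\rho)$. Lemma 3 and $\|\rho\|=\mathcal O(1)$ give

$$\|g\|\le\sqrt{\nu_m}\{C+\mathcal O(m^{-1/2}+n^{-\delta/3})\}.$$

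(i) Since $D_m\hat\vartheta_m=G_m^{-1}g$, Lemma 5 gives $\bar\gamma_m=\mathcal O(1)$. The normal equations for $Z$ are

$$Z'R_mZ\hat\beta_m=Z'R_m(u+\rho-\bar X\bar\gamma_m).$$

Each entry on the right is $\mathcal O(\sqrt n+\nu_m\log n)$, and $\|(Z'R_mZ)^{-1}\|\le\|G_m^{-1}\|/n$. This bounds $\hat\beta_m$. Substituting that bound in the normal equations for $X$, and using Lemma 3(ii), gives (A.15).

(ii) Since $R_m-R_{m+1}=p_mp_m'$,

$$W'R_{m+1}W(\hat\vartheta_{m+1}-\hat\vartheta_m)=-W'p_m\,p_m'\hat u_m .$$

By (A.13), each of $p_m'u$, $p_m'\bar x_i$ and $p_m'L^az$ is $\mathcal O(\sqrt{\nu_m/m})$. Therefore $D_m^{-1}W'p_m=\mathcal O(m^{-1/2})$, and (i) gives $p_m'\hat u_m=\mathcal O(\sqrt{\nu_m/m})$. The entries of $D_m$ and $D_{m+1}$ are comparable, so Lemma 5 yields $D_m(\hat\vartheta_{m+1}-\hat\vartheta_m)=\mathcal O(\sqrt{\nu_m}/m)$.

(iii) The difference in the first claim equals $g'G_m^{-1}g$, so Lemma 5 and Markov's inequality apply. For the second claim, (i) and (A.13) give $\|\hat u_1-\epsilon\|=\mathcal O(\lambda+n^{1/2-\delta})$.

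(iv) We have $\|\Pi_JZ\|_{HS}=\mathcal O(\sqrt{k\nu_J})$ and $\|\rho\|=\mathcal O(1)$, which give the first claim. The second follows from (A.14) with $c_0=1$. □

**Lemma 7.** Let $x_i^\mu=LS^iB(L)\mu$. Then

$$F_m=F_m^0-\sum_{i=1}^d\hat\gamma_{m,i}\,e_m'x_i^\mu+n^{-1/2}\,\mathcal O\big(\sqrt m+n^{-\delta/8}(m+\lambda/m)\big). \tag{A.16}$$

Next let $1\le\ell\le M$ and $\omega(\ell)=(\sqrt\ell+\lambda/\sqrt\ell)/\sqrt n$. If $(c_m)$ is either $\mathbf w(\ell)$ or $\ell\,\partial\mathbf w(\ell)/\partial\ell$, then

$$\sum_mc_mF_m^0=\mathcal O(\omega(\ell)),\qquad \sum_mc_m(F_m-F_m^0)=\mathcal O\big((\ell^{-1/4}+n^{-\delta/8})\,\omega(\ell)\big). \tag{A.17}$$

*Proof.* By (A.7) and (A.10),

$$e_m'L^az=\mathcal O(1),\qquad e_m'\rho=\mathcal O(n^{-1/2}),\qquad e_m'(x_i-x_i^\mu)=\mathcal O((n/m)^{i-1/2}),$$

and

$$e_m'x_i^\mu\ \text{ and }\ f_m'x_i^\mu\ \text{ are }\ \mathcal O\big((n/m)^i\lambda/\sqrt{nm}\big). \tag{A.18}$$

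Insert these bounds and Lemma 6(i) in (A.11). Since $k\log n\le Cn^{-\delta/8}\min(\sqrt\lambda,\sqrt n/\lambda)$ and $\sqrt\lambda\le m+\lambda/m$, we obtain (A.16).

For $m<M$, we have $c_m=\psi((m-1)/\sqrt\ell)-\psi(m/\sqrt\ell)$, where $\psi(x)$ is $e^{-x^2}$ or $x^2e^{-x^2}$. In both cases $|\psi(x)|+|\psi'(x)|/x+|\psi''(x)|\le Ce^{-x^2/2}$ for $x>0$. With $c_0=0$, it follows that

$$|c_m|/m+|c_m-c_{m-1}|\le C\ell^{-1}e^{-m^2/(4\ell)}. \tag{A.19}$$

This also holds at $m=M$, because $M^2/\ell\ge\ell$.

By (A.19), $\sum_m|c_m|\sqrt{V_m}\le C\sqrt{\ell/n}$ and $\sum_mc_m^2/m\le C/\ell$. Identity (A.8) is linear in the weights, so the first bound in (A.17) follows. Inequality (A.19) also shows that the weighted sum of the remainders in (A.16) obeys the second bound.

For the remaining term, write $e_m=f_m-f_{m+1}$ with $f_{M+1}=0$, and sum by parts. Lemma 6(i)–(ii), (A.18) and (A.19) give

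$$
\begin{aligned}
\sum_mc_m\hat\gamma_{m,i}\,e_m'x_i^\mu&=\sum_m(c_m\hat\gamma_{m,i}-c_{m-1}\hat\gamma_{m-1,i})\,f_m'x_i^\mu\\
&=\frac\lambda{\sqrt n}\,\mathcal O\Big(\sum_m\frac{|c_m|/m+|c_m-c_{m-1}|}{\sqrt m}\Big)=\mathcal O\Big(\frac{\lambda\,\ell^{-3/4}}{\sqrt n}\Big).
\end{aligned}
$$

This completes the proof of (A.17). □

**Proof of Theorem 3.** (i) The upper bound follows from (3.2), (A.16), (A.18) and Lemma 6(i). For the lower bound, passing to subsequences reduces the problem to two cases: $m\to\infty$, and $m$ fixed. In both cases, (A.12), (A.7) and (A.16) give

$$F_m=(e_m'\epsilon-\epsilon_{n+1})+e_m'\Big(\mu-B(1)\sum_{i=1}^d\bar\gamma_{m,i}\bar S^i\mu\Big)+\varrho_m, \tag{A.20}$$

where $\mathrm E\varrho_m^2=o((m^2+\lambda^2/m)/n)$.

Suppose that $m\to\infty$. By Lemma 3(i), $\nu_m^{-1}\bar X'R_m\bar X$ and $\nu_m^{-1}\bar X'R_mu$ are within $o_p(1)$ of their bounded means. By Lemma 5, the mean of the first has a bounded inverse. Then (A.15) shows that $\bar\gamma_m$ is within $o_p(1)$ of a bounded nonrandom vector. Since $\bar\gamma_m=\mathcal O(1)$, we may substitute that vector in (A.20) without changing the bound on $\varrho_m$.

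The two leading terms are then independent with mean zero. The first has variance $V_m\ge m^2/n$. The second has variance $(\lambda/n)^2\|\sum_{i=0}^dc_i\bar S'^iS'e_m\|^2$ with $c_0=1$. By (A.4) and (A.5), this is at least $c\lambda^2/(nm)$.

Now let $m$ be fixed. By (A.12) and the estimates in the proof of Lemma 3, $\|R_m(\bar x_i-B(1)\bar S^i\mu)\|=\mathcal O(1)$ and $\bar x_i'R_m\epsilon=\mathcal O(\lambda)$. After division by $\lambda^2$, equations (A.15) therefore agree up to $o_p(1)$ with the normal equations for regressing $\mu$ on the trend and the vectors $B(1)\bar S^i\mu$.

For a continuous function $g$ on $[0,1]$, project $g$ in $L^2$ on the polynomials of degree below $m$ and the first $d$ iterated integrals of $g$. Let $\Phi(g)$ be the value of the residual at $1$. The functional $\Phi$ is continuous in the uniform norm wherever these regressors are linearly independent. This holds for almost every path of a Brownian motion $\mathbb B$, since a linear relation would make the path differentiable. By Donsker's theorem and (A.20), $\sqrt nF_m/\lambda$ converges in distribution to $\Phi(\mathbb B)$.

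Take such a path, and add the function that vanishes on $[0,1-\varepsilon]$ and then rises linearly to $1$. As $\varepsilon\to0$, the change in $\Phi$ tends to $1$. So $\Phi$ is nonzero on a nonempty open set of paths starting at zero, and that set has positive Wiener measure. Hence $\liminf n\mathrm EF_m^2/\lambda^2\ge\mathrm E\Phi(\mathbb B)^2>0$.

(ii) By (A.17) with $\ell=\lambda$, it suffices to evaluate $L_n(\mathbf w(\lambda))$. On the scale $j=\Theta(\sqrt\lambda)$ we have $\varphi_j=e^{-j^2/\lambda}$ and

$$\pi_j\sim2j/n,\qquad h_j\sim n/(2j),\qquad w_j+w_{j+1}\sim(4j/\lambda)e^{-j^2/\lambda}.$$

By (A.19) and dominated convergence, each of the two terms in (3.2) is asymptotic to

$$n^{-1}\int_0^\infty2xe^{-2x^2/\lambda}\,dx=\frac{\lambda}{2n}.$$

(iii) The vectors $(y_t)_{t\le n}$ and $(u_t)_{t\le n}$ determine each other linearly, and $y_{n+1}-u_{n+1}$ is linear in them. So the smallest linear risk is the minimum of (A.9) with $H_0$ free. The minimizer is $H_t=\cosh((t+\frac12)\theta)/\cosh((n+\frac12)\theta)$, and the minimum is again $H_{n+1}-1$. This equals $\mathcal E_n^*$, which is asymptotic to $\theta\sim\lambda/n$. In the Gaussian case, the conditional mean is linear. □

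**Proof of Theorem 4.** We perturb the data so that their law changes little while the forecast error changes by order $\lambda/\sqrt n$. This is a form of Le Cam's two-point method.

*Step 1: the weights are a mixture of selection rules.* This step restates the known isotonic structure of Mallows weights (Beran and Dümbgen, 1998; Chen et al., 2023). A minimizer of (4.1) satisfies the first-order conditions for the convex function $n\hat\sigma_w^2+2\tau\sum_mw_mm$, and so minimizes it. For MMA, SMA and AMA, respectively,

$$\tau=\mathrm{RSS}_M/n,\qquad \tau=\frac{n\hat\sigma_{\hat w}^2}{n+2\,\mathrm{df}(\hat{\mathbf w})},\qquad \tau=\hat\sigma_{\hat w}^2 .$$

Let $m(\cdot)$ be the quantile function of the distribution $\mathbf w$. Since $n\hat\sigma_w^2=\sum_{i,j}w_iw_j\mathrm{RSS}_{\max(i,j)}$, the convex function equals

$$2\int_0^1\{s\,\mathrm{RSS}_{m(s)}+\tau m(s)\}\,ds.$$

Let $\hat m(s)$ be the smallest minimizer of $s\,\mathrm{RSS}_m+m$. It is nondecreasing in $s$, and it is the only minimizer for all but finitely many $s$. Minimizing the integrand pointwise therefore gives

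$$F:=\sum_m\hat w_mF_m=\tau\int_0^{1/\tau}F_{\hat m(s)}\,ds. \tag{A.21}$$

*Step 2: bounds that hold with high probability.* For $l<m$, Lemma 6(iii) and (A.10) give

$$\mathrm{RSS}_l-\mathrm{RSS}_m\le\|(R_l-R_m)(u+\rho)\|^2+C\nu_m\le C\nu_m+3\|R_l\mu\|^2$$

outside an event of probability $Cm^{-2}$. Moreover, $\|R_l\mu\|^2\le(\lambda^2/l)\{C+\mathcal O(l^{-1/2})\}$.

Taking $l=1$ and $m=M$ shows that

$$\tau-\mathrm{RSS}_M/n=O_p\big((M+\lambda^2)/n\big)=o_p(\lambda/\sqrt n),\qquad \tau=1+o_p(1). \tag{A.22}$$

Next take $l=\lfloor\lambda/2\rfloor$ and sum the probabilities over $m>\lambda$. With probability tending to one, $\mathrm{RSS}_l-\mathrm{RSS}_m\le C(m-l)$ for all such $m$. Hence, for a constant $s_1>0$,

$$\hat m(s)\le\lambda\qquad\text{for } s\le s_1. \tag{A.23}$$

Let $J=\lfloor a\lambda\rfloor$, where the constant $a\le1/8$ will be chosen later. By Lemmas 4 and 6(iv), with probability tending to one,

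$$\mathrm{RSS}_{2J}-\mathrm{RSS}_{4J}\ge\|\Pi_{2J}\hat u_{2J}\|^2\ge c\lambda^2/J>4J/s_0,\qquad s_0=C_1a^2, \tag{A.24}$$

where $C_1$ does not depend on $a$. On this event, $\hat m(s)>2J$ for all $s\ge s_0$. Take $a$ small enough that $s_0<\min(s_1,1/4)$. If also $\mathrm{RSS}_1\le2n$, then $\log(\mathrm{RSS}_{2J}/\mathrm{RSS}_{4J})>8J/n$, so AIC also selects an order above $2J$.

Finally, for $b\in\{\lambda,M\}$,

$$\max_{m\le b}|F_m|=O_p(b/\sqrt n). \tag{A.25}$$

To see this, put $N_m=e_m'\epsilon-\epsilon_{n+1}$ and $N_0=0$. By (A.10), $\mathrm E(N_j-N_i)^4\le C(V_j-V_i)^2$. By Billingsley (1999, Theorem 10.2), such an increment bound implies $\Pr(\max_{m\le j}|N_m|\ge x)\le CV_j^2/x^4$. Also, (A.16) gives $\sqrt n(F_m-N_m)=\mathcal O(\lambda/\sqrt m+n^{-\delta/8}b)$ for $m\le b$. Summing $q$th moments with $q\ge4/\delta$ proves (A.25).

Consequently there is a set $\Omega$ of innovation vectors, of probability at least $0.9$ for large $n$, on which $\mathrm{RSS}_1\le2n$ and (A.22)–(A.25) hold with nonrandom bounds. The constant $C_2$ in (A.25) does not depend on $a$.

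*Step 3: the perturbation.* Define the Fejér polynomial $\mathcal K$, of degree $J-1$, by

$$\mathcal K(\cos^2\phi)=\Big(\frac{\sin J\phi}{J\sin\phi}\Big)^2.$$

On $[0,1]$ it satisfies $0\le\mathcal K(x)\le\min\{1,1/(J^2(1-x))\}$. Put

$$g_t=\varepsilon_0\frac J{\sqrt n}\,\frac{(t)_k}{(n+1)_k}\,\mathcal K\Big(\frac t{n+1}\Big),\qquad 1\le t\le n+1 .$$

Then $\|g\|\le C\varepsilon_0$. Since $J^2/n\to0$ and $k/n\to0$, dominated convergence gives

$$\Delta:=(A(L)g)_{n+1}\sim A(1)\,\varepsilon_0\,a\lambda/\sqrt n.$$

Add $(A(L)g)_t$ to $\epsilon_t$ for $t\le n$, and mark the resulting quantities with a tilde. Let $\mathcal I$ be the Fisher information. Subadditivity of the squared Hellinger distance bounds the total variation distance between the two laws by $\frac12\sqrt{\mathcal I}\,\|A(L)g\|$. Choose $\varepsilon_0$, independently of $a$, so that this is at most $0.1$.

The data change by $S^dg$. This is a polynomial of degree $J-1+k+d<2J$ that vanishes at $t=1-k,\dots,0$. Its first $k$ lags, padded with zeros, are therefore polynomials of the same degree. For $m\ge2J$ the trend absorbs all of them, so $\mathrm{RSS}_m$ is unchanged and the forecast increases by $(S^dg)_{n+1}$. The target $y_{n+1}-\epsilon_{n+1}$ increases by $(S^dg)_{n+1}-\Delta$. Thus $\tilde F_m=F_m-\Delta$ for $m\ge2J$.

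*Step 4: conclusion.* With probability at least $0.7$, the original and the perturbed innovations both lie in $\Omega$. On that event, $\hat m(s)$ is the same in the two samples for $s\ge s_0$, and $\tilde\tau-\tau=o(\lambda/\sqrt n)$. For $s<s_0$, both integrands in (A.21) are at most $C_2\lambda/\sqrt n$ in absolute value. For every $s$ they are at most $C_2$. Hence

$$|\tilde F-F|\ge\big\{\tfrac12|A(1)|\varepsilon_0a-3C_1C_2a^2-o(1)\big\}\lambda/\sqrt n\ge2c\lambda/\sqrt n$$

if $a$ is small enough. For AIC, the selected order is the same in both samples, so the difference is exactly $|\Delta|$.

It follows that the probabilities of $|F|\ge c\lambda/\sqrt n$ and $|\tilde F|\ge c\lambda/\sqrt n$ add up to at least $0.7$. They differ by at most $0.1$, so the first is at least $0.3$. Therefore $\mathrm EF^2\ge0.3c^2\lambda^2/n$. □

**Proof of Theorem 5.** We have $T_n=\|\Pi_k\hat u_1\|^2$ and $\nu_k\sim\lambda^2/k$. By (A.2),

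$$\mathrm E\|\Pi_ku\|^2=k+\frac{\lambda^2}{n^2}\sum_{j=k}^{2k-1}\Big(\alpha_{j-1}^2+\frac14+\alpha_j^2\Big)\sim\frac{\lambda^2}{16k}.$$

The fluctuation around this mean is $\mathcal O(\nu_k/\sqrt k)$. Since $\hat\gamma_{1,i}=\mathcal O(n^{-i})$, (A.13) gives $\Pi_kX\hat\gamma_1=\mathcal O(\sqrt{\nu_k}/k)$. By Lemma 6(iv), $16kT_n/\lambda^2$ is therefore $\mathcal O(1)$ and tends to $1$ in probability.

Put $\hat s=\log(\hat\lambda/\lambda)$. The truncation in (4.2) only moves the estimate toward $\lambda$, so Lemma 6(iii) gives $\hat s\to0$ in probability.

Because $k\to\infty$, Lemma 4 applies to $\kappa_k$ for every $q$. Together with Lemma 6(iii)–(iv), it shows that

$$e^{|\hat s|}\le C\big(1+\sqrt{T_n/\nu_k}+1/\kappa_k\big)$$

outside an event whose probability is $O(n^{-q})$ for every $q$. Since $e^{|\hat s|}\le n$ always, we conclude that $e^{|\hat s|}=\mathcal O(1)$.

Define $\mathcal F(s)=\sum_mw_m(\lambda e^s)F_m$ on the interval where $1\le\lambda e^s\le M$. By (A.17), its derivative satisfies $\dot{\mathcal F}(s)=\mathcal O(e^{|s|/2}\sqrt{\lambda/n})$. The Cauchy–Schwarz inequality gives

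$$|\mathcal F(\hat s)-\mathcal F(0)|^2\le|\hat s|\,e^{2|\hat s|}\int e^{-2|s|}\dot{\mathcal F}(s)^2\,ds .$$

The integral is $\mathcal O(\lambda/n)$ by Minkowski's inequality. The factor in front tends to zero in probability and is $\mathcal O(1)$, so it tends to zero in mean square. Hence $\mathrm E|\mathcal F(\hat s)-\mathcal F(0)|^2=o(\lambda/n)$. Theorem 3(ii)–(iii) now gives $\mathrm E\mathcal F(\hat s)^2\sim\lambda/n\sim\mathcal E_n^*$. □
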